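# Iterated Admissibility with Fixed Muller Conditions: A Five-Way Complexity Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brenguier, Raskin and Sassolas showed that the winning coalition problem for iteratively admissible strategies is PSPACE-complete for Muller objectives given by circuits, and in NP ∩ coNP for Büchi objectives. We determine how far these bounds can be lowered when each objective is simple. We consider turn-based games on finite graphs with any number of players, whose objectives are drawn from a fixed finite set of nontrivial Muller conditions. For every such set, the problem is complete for one of P, NP, $\Delta_2^p$, $\Delta_3^p$ and PSPACE, and elementary closure properties tell which. PSPACE-hardness already holds for the condition "if $a$ and $b$ occur infinitely often, so does $c$", for which the corresponding problem on Nash equilibria is in NP. For Büchi and co-Büchi objectives the problem is P-complete.

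## 1 Introduction

A system whose components have their own specifications can be modelled as a multiplayer game on a finite graph. Predicting its behaviour requires a notion of rational play. A classical one discards a strategy if some replacement never does worse and sometimes does better, and then repeats this test among the remaining strategies. Those that pass every round are *iteratively admissible*. Berwanger [1] carried this notion over to infinite games.

Brenguier, Raskin and Sassolas [2] studied its complexity. Their *winning coalition problem* asks for an iteratively admissible profile under which given players win and given players lose. They proved it PSPACE-complete for Muller objectives given by circuits. For Büchi objectives they reduced it to polynomially many parity games, which places it in NP ∩ coNP. They concluded that iterated admissibility costs about as much as Nash equilibrium.

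Both bounds leave room for improvement. The Muller lower bound is inherited from zero-sum games with one complicated objective, so it says nothing about players with short specifications. For Büchi objectives, it was not shown that parity games are needed. We settle both points by classifying all fixed Muller conditions.

A *type* is a family $F$ of subsets of a finite set of colours, other than the empty family and the full one. We write types as Boolean formulas, in which the colour $a$ stands for "$a$ is seen infinitely often". A type $F$ is

- *union-closed* if $X,Y\in F$ implies $X\cup Y\in F$;
- *co-union-closed* if its complement is union-closed;
- *convex* if $X\subseteq Y\subseteq Z$ and $X,Z\in F$ imply $Y\in F$;
- *locally union-closed* if $X,Y,Z\in F$ and $X\cup Y\subseteq Z$ imply $X\cup Y\in F$.

Convex types and union-closed types are locally union-closed. A set $\Gamma$ of types has one of these properties if all its members do. In a *$\Gamma$-game*, each player has his own colouring of the states and an objective whose type is in $\Gamma$.

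**Theorem 1.1.** *Fix a nonempty finite set $\Gamma$ of types. The winning coalition problem for $\Gamma$-games, with the number of players part of the input, is complete for the class on the first line of the table that applies to $\Gamma$.*

| Line | Condition | Class | Examples of single types |
|---|---|---|---|
| 1 | $\Gamma$ is convex, union-closed and co-union-closed | P | $a$; $\neg a$; $a\wedge\neg b$ |
| 2 | $\Gamma$ is convex and union-closed | NP | $a\wedge b$ |
| 3 | $\Gamma$ is convex, or $\Gamma$ is union-closed | $\Delta_2^p$ | $\neg(a\wedge b)$; $a\to b$ |
| 4 | $\Gamma$ is locally union-closed | $\Delta_3^p$ | $(a\to b)\wedge\neg(b\wedge c)$ |
| 5 | otherwise | PSPACE | $(a\wedge b)\to c$ |

Here $\Delta_2^p=\mathrm P^{\mathrm{NP}}$ and $\Delta_3^p=\mathrm P^{\Sigma_2^p}$. Reductions are many-one, in logarithmic space for P and in polynomial time otherwise.

**Theorem 1.2.** *Fix $\Gamma$ as above.*

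1. *For every fixed LTL formula, model checking under admissibility for $\Gamma$-games is in P on lines 1 and 2, and in the listed class on lines 3 to 5. It is complete for these classes for the formula "never bad".*
2. *If the number of players is also fixed, the winning coalition problem is in P.*

So the PSPACE bound of [2] cannot be improved even for one type with three colours, while the parity oracle for Büchi objectives can be removed. Admissibility and Nash equilibrium also diverge in both directions. For fixed $\Gamma$ the Nash version of the problem is in NP (Section 6), and for co-Büchi objectives it is NP-complete [3].

The algorithms rest on two observations. The constraints accumulated over all rounds collapse into one Büchi set per player, which excuses him for losing. Moreover, inside a strongly connected component these sets overlap so much that they can be eliminated. The second step matters: adding an arbitrary excuse $c$ to $\neg(a\wedge b)$ would move it from line 3 to line 5.

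The lower bounds use the timing of the elimination. What a player can guarantee only grows from round to round. However, the move that survives at a state depends on which successor becomes winning *first*. A race against a clock therefore computes a negation, and successive rounds can ask adaptive oracle queries.

**Related work.** Values, and the description of admissible strategies through them, are due to Berwanger [1]. Help states, outcome automata and the reduction of values to zero-sum games come from [2]. Section 3 reworks these tools. For assume-admissible synthesis, which uses one round of elimination, the Büchi case is P-complete [4]. For unbounded iteration, the later survey [5] still gives the parity-game bound.

We also draw on zero-sum games. Rabin games are NP-complete [6]; see [7] for combinations of parity conditions. Ehlers [8] showed that, unless P = NP, one Rabin pair per conjunct is the limit for reducing assume-guarantee specifications to parity games with a constant number of priorities. Hunter and Dawar [9] proved PSPACE-completeness of Muller games and coNP-completeness of two union-closed classes. Our formula loop combines the formula modules of [2] with ideas from the reductions in [6, 9], in particular blaming the outermost variable that keeps changing. Sequences of dependent formulas serve as a $\Delta_2^p$-complete problem in [10]. The form of Theorem 1.1 follows Schaefer [11].

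**Organization of the paper.** Section 2 gives the definitions. Section 3 describes outcomes and values for arbitrary Muller objectives. Sections 4 and 5 prove the upper and lower bounds for fixed types. Section 6 applies them to fairness assumptions.

## 2 Definitions

### 2.1 Multiplayer games

A *game* has a finite set $P$ of players, a finite set of states $V=\biguplus_{i\in P}V_i$, edges $E\subseteq V\times V$, and an objective $\mathrm{Win}_i\subseteq V^\omega$ for each player. Every state has a successor.

*Histories* are finite nonempty paths and *runs* are infinite paths. An $E'$-history or $E'$-run uses only edges of $E'$. If the path $g$ starts at the last state of $h$, then $hg$ is their concatenation, with that state written once. The extension of $h$ by one state $v$ is $h\cdot v$.

A *strategy* $\sigma$ of player $i$ from $s$ chooses a successor for every history that starts at $s$ and ends in $V_i$. A path from $s$ is *consistent* with $\sigma$ if it follows these choices. The *residual* $\sigma|h$ is the strategy $g\mapsto\sigma(hg)$ from $\mathrm{last}(h)$. The strategy $\sigma[h\leftarrow\tau]$ has residual $\tau$ at $h$ and agrees with $\sigma$ on the histories that do not extend $h$.

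### 2.2 Winning conditions

Let $\inf(\rho)$ be the set of states that $\rho$ visits infinitely often. For $B\subseteq V$, let $\mathrm{Inf}(B)$ be the set of runs with $\inf(\rho)\cap B\ne\emptyset$, and let $\mathrm{Fin}(B)$ be its complement.

All objectives in this paper are *Muller objectives*: they depend only on $\inf(\rho)$. An objective *of type $F$* is given by a map $\gamma$ from states to sets of colours, possibly empty. It consists of the runs with $\gamma(\inf(\rho))\in F$, where $\gamma(D)=\bigcup_{s\in D}\gamma(s)$.

A *Streett condition* is an intersection of conditions $\mathrm{Fin}(B)\cup\mathrm{Inf}(B')$. Its complement is a *Rabin condition*.

### 2.3 Admissibility

Let $S^0_i(s)$ contain all strategies of player $i$ from $s$. For $\sigma,\sigma'\in S^n_i(s)$, say that $\sigma'$ *dominates* $\sigma$ if the profiles of $\prod_{j\ne i}S^n_j(s)$ against which $\sigma'$ wins strictly include those against which $\sigma$ wins. The undominated strategies form $S_i^{n+1}(s)$, and $S^*_i(s)=\bigcap_nS^n_i(s)$. For $\omega$-regular objectives all these sets are nonempty [1]. A strategy in [2] is a tuple of such strategies, one for each initial state. As noted there, this gives the same notion.

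Let $O^n$ be the set of outcomes of profiles in $\prod_iS^n_i(s)$, over all $s$, and define $O^*$ likewise. Because these sets of profiles are products:

- a run from $s$ is in $O^n$ exactly when, for each $i$, it is consistent with some strategy in $S_i^n(s)$;
- the outcomes of $\sigma\in S^n_i(s)$ against $\prod_{j\neq i}S^n_j(s)$ are exactly the runs of $O^n$ consistent with $\sigma$.

We call $\sigma\in S^n_i(s)$ *$n$-winning* if all these outcomes are in $\mathrm{Win}_i$.

### 2.4 Decision problems

**Winning coalition problem.** Given a game, a state $s_0$ and sets $W,L\subseteq P$, is some run of $O^*$ from $s_0$ won by every player in $W$ and lost by every player in $L$?

**Model checking under admissibility.** Given a game whose states are labelled with atomic propositions, and a state $s_0$, do all runs of $O^*$ from $s_0$ satisfy the LTL formula $\varphi$?

### 2.5 Values

The *value* $\mathrm{val}^n_i(s)$ is $1$ if $S^n_i(s)$ contains an $n$-winning strategy. It is $-1$ if no run of $O^n$ from $s$ is in $\mathrm{Win}_i$, and $0$ otherwise. Put $\mathrm{val}^{-1}_i=0$, and write $\mathrm{val}^n_i(h)$ for the value of $\mathrm{last}(h)$.

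An $n$-winning strategy is undominated, and $O^{n+1}\subseteq O^n$. Hence **a nonzero value never changes in later rounds**.

## 3 Muller objectives

Put $E^0=E$ and $K^0_i=V$, and define

$$
\begin{aligned}
E^{n+1}&=\{(u,v)\in E^n : \mathrm{val}^n_i(v)\ge \mathrm{val}^n_i(u)\text{ for the owner } i \text{ of } u\},\\
H^n_i&=\{u\notin V_i : u\text{ has two distinct $E^n$-successors with }\mathrm{val}^n_i\ge0\},\\
M^n_i&=\{u:\mathrm{val}^n_i(u)=-1\}\cup\{u\in H^n_i:\mathrm{val}^n_i(u)=0\},\\
K^{n+1}_i&=K^n_i\cap M^n_i .
\end{aligned}
$$

The sets $E^n$, $H^n_i$ and $K^n_i$ decrease with $n$. The $H^n_i$ are the help states of [2], with one change: we count successors along $E^n$, which records all earlier rounds, where [2] compares values of round $n-1$ only. We therefore give full proofs.

Let $R^n$ be the set of $E^n$-runs in $\bigcap_{i\in P}\big(\mathrm{Win}_i\cup\mathrm{Inf}(K^n_i)\big)$. Let $U^n_i=\{u:\mathrm{val}^{n-1}_i(u)=1\}$ and

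$$\Omega^n_i=\mathrm{Inf}(U^n_i)\ \cup\ \mathrm{Win}_i\ \cup\ \big(\mathrm{Inf}(K^n_i)\setminus R^n\big).$$

This section proves the following theorem. Its point is that the size of $\Omega_i^n$ does not grow with $n$.

**Theorem 3.1.** *In every game with Muller objectives:*

1. *$O^n=R^n$ for all $n$;*
2. *$\mathrm{val}^n_i(s)=1$ if and only if player $i$ can force $\Omega^n_i$ from $s$ in the graph $(V,E^n)$, against all other players;*
3. *$O^*=R^{n^*}$, where $n^*=|E|+2|P||V|$.*

### 3.1 Characterizing strategies and outcomes

**Definition 3.2.** A strategy $\sigma$ of player $i$ is *$m$-sound* if, for every $E^m$-history $h$ consistent with $\sigma$:

- (a) if $\mathrm{val}^m_i(h)=1$, every run of $R^m$ that extends $h$ and is consistent with $\sigma$ is in $\mathrm{Win}_i$;
- (b) if $\mathrm{val}^m_i(h)\ge0$, some such run is in $\mathrm{Win}_i$.

The set $R^m$ is closed under taking suffixes and under prefixing $E^m$-histories. So the conditions at $h$ depend only on $\sigma|h$.

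We prove two statements together by induction on $n$:

- $(A_n)$: $S^n_i(s)$ consists of the strategies from $s$ that are $m$-sound for all $m<n$.
- $(B_n)$: $O^n=R^n$.

Both are trivial for $n=0$. In the next four lemmas, assume $(A_m)$ and $(B_m)$ for all $m\le n$. Winning and losing refer to player $i$.

**Lemma 3.3.** *Let $\sigma\in S^n_i(s)$, and let $h$ be an $E^n$-history consistent with $\sigma$.*

1. *$\sigma|h\in S^n_i(\mathrm{last}(h))$. Hence $h$ extends to a run of $O^n$ consistent with $\sigma$, and any move of $\sigma$ at $h$ is in $E^n$.*
2. *Let $m\le n$ and $(u,v)\in E^m$. If $\mathrm{val}^m_i(u)=-1$, then $\mathrm{val}^m_i(v)=-1$. If $\mathrm{val}^m_i(u)=1$, and $u\notin V_i$ or $(u,v)\in E^{m+1}$, then $\mathrm{val}^m_i(v)=1$. In particular, $\mathrm{val}^m_i$ is constant on strongly connected sets of $(V,E^{m+1})$.*
3. *If $\tau\in S^n_i(\mathrm{last}(h))$, then $\sigma[h\leftarrow\tau]\in S^n_i(s)$.*

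*Proof.* (1) Let $m<n$. If $g$ is an $E^m$-history consistent with $\sigma|h$, then $hg$ is an $E^m$-history consistent with $\sigma$. So $\sigma|h$ is $m$-sound, and $(A_n)$ applies. If $\rho\in O^n$ is an outcome of $\sigma|h$, then $h\rho\in O^n$ by $(B_n)$.

(2) By $(B_m)$, prefixing $u$ to a run of $O^m$ from $v$ gives a run of $O^m$. This proves the claim for $-1$. If $u\notin V_i$ and $\tau$ is $m$-winning from $u$, the same remark and (1) at level $m$ show that $\tau|(u\cdot v)$ is $m$-winning. If $u\in V_i$, use the definition of $E^{m+1}$.

(3) Fix $m<n$. Soundness is inherited from $\sigma$ or $\tau$ at every history except the proper prefixes $g$ of $h$. A run that does not extend $h$ is consistent with the new strategy exactly when it is consistent with $\sigma$.

If $\mathrm{val}^m_i(g)=1$, then $\mathrm{val}^m_i(h)=1$ by (2). So (a) at $g$ follows from (a) for $\sigma$ and $\tau$. For (b), take the winning run that $\sigma$ provides at $g$. If it does not extend $h$, it is still a witness. If it does, then $\mathrm{val}^m_i(h)\ge0$ and $\tau$ provides a witness. ∎

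**Lemma 3.4.** *$(A_{n+1})$ holds.*

*Proof.* We show that $\sigma\in S^n_i(s)$ is undominated exactly when it is $n$-sound.

Suppose that $n$-soundness fails at $h$.

- If $\mathrm{val}^n_i(h)=1$, some losing run of $O^n$ extends $h$ and is consistent with $\sigma$. (When (b) fails, this uses Lemma 3.3(1).) Let $\tau$ be $n$-winning from $\mathrm{last}(h)$.
- If $\mathrm{val}^n_i(h)=0$, all runs of $O^n$ that extend $h$ and are consistent with $\sigma$ are losing. Let $\tau\in S^n_i(\mathrm{last}(h))$ be consistent with a winning run of $O^n$.

Against any profile, $\sigma$ and $\sigma[h\leftarrow\tau]$ either both produce $h$ or produce the same run. So in both cases $\sigma[h\leftarrow\tau]$, which lies in $S^n_i(s)$, dominates $\sigma$.

Conversely, let $\sigma$ be $n$-sound. Suppose that $\sigma'\in S^n_i(s)$ wins and $\sigma$ loses against some $\pi\in\prod_{j\ne i}S^n_j(s)$. The two outcomes split after a history $h$ ending in $V_i$, where $\sigma$ moves to $v$ and $\sigma'$ to $v'\ne v$. The value of $h$ is not $1$, by (a), and not $-1$, as $\sigma'$ wins. So it is $0$.

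By (b), a winning run $\rho\in O^n$ from $v$ is consistent with $\sigma|(h\cdot v)$. The strategy $\sigma'|h$ lies in $S^n_i(\mathrm{last}(h))$ and is not $n$-winning. So a losing run $\rho'\in O^n$ from $v'$ is consistent with $\sigma'|(h\cdot v')$.

For each $j\ne i$, replace $\pi_j$ at $h\cdot v$ by a strategy of $S^n_j(v)$ consistent with $\rho$, and at $h\cdot v'$ by a strategy of $S^n_j(v')$ consistent with $\rho'$. The result lies in $S^n_j(s)$ by Lemma 3.3(3). Against the new profile $\sigma$ wins and $\sigma'$ loses, so $\sigma'$ does not dominate $\sigma$. ∎

**Lemma 3.5.** *Let $\rho\in O^n$ be consistent with $\sigma\in S^{n+1}_i(\rho_0)$. Then the moves of player $i$ along $\rho$ are in $E^{n+1}$. If $\rho$ is an $E^{n+1}$-run, then $\rho\in\mathrm{Win}_i\cup\mathrm{Inf}(K^{n+1}_i)$.*

*Proof.* Let $h\cdot v$ be a prefix of $\rho$ with $h$ ending in $V_i$. If $\mathrm{val}^n_i(h)\ge0$, then $\mathrm{val}^n_i(v)\ge0$ by (b). If $\mathrm{val}^n_i(h)=1$, then $\sigma|(h\cdot v)$ is $n$-winning by (a) and Lemma 3.3(1). This proves the first claim.

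Now let $\rho$ be a losing $E^{n+1}$-run, and fix $m\le n$. The function $\mathrm{val}^m_i$ is constant on $\inf(\rho)$, and by (a) the constant is not $1$. If it is $-1$, then $\inf(\rho)\subseteq M^m_i$.

If it is $0$, apply (b) to arbitrarily long prefixes of $\rho$. Each winning run obtained leaves $\rho$ at a state outside $V_i$, where both continuations have value at least $0$. Hence $M^m_i\cap\inf(\rho)=H^m_i\cap\inf(\rho)\neq\emptyset$.

Since the $H^m_i$ decrease, the sets $M^m_i\cap\inf(\rho)$ for $m\le n$ form a chain of nonempty sets. Their intersection is $K^{n+1}_i\cap\inf(\rho)$. ∎

**Lemma 3.6.** *$(B_{n+1})$ holds.*

*Proof.* Lemma 3.5 gives $O^{n+1}\subseteq R^{n+1}$. Conversely, let $\rho\in R^{n+1}$ and fix $i$. Choose $\sigma_v\in S^{n+1}_i(v)$ for each $v$. Let $\sigma$ follow $\rho$ and, if the play first leaves $\rho$ by moving to $v$, continue as $\sigma_v$. It suffices to show that $\sigma$ is $m$-sound for each $m\le n$. Only prefixes $h$ of $\rho$ need checking. Below, "value" means $\mathrm{val}^m_i$.

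Note that $\rho\in R^m$. If a state of $\rho$ has value $1$, so do all later ones. They lie outside $K^{n+1}_i$, so $\rho$ is then winning.

For (a), let $h$ have value $1$, so that $\rho$ is winning. Any other run concerned leaves $\rho$ from a state of value $1$ outside $V_i$. It reaches a state $v$ of value $1$, and wins because $\sigma_v$ is $m$-sound.

For (b), we may assume that $\rho$ is losing, and hence that $h$ has value $0$. It suffices to find a position of $\rho$, from the end of $h$ onwards, where another player can leave $\rho$ along $E^m$ to a state $v$ of value at least $0$. Then $\sigma_v$ supplies the winning run.

If the value stays $0$ along $\rho$, then $\rho\in\mathrm{Inf}(K^{n+1}_i)$ gives $\rho\in\mathrm{Inf}(H^m_i)$, and we are done. Otherwise the value drops from $0$ to $-1$ along an edge of $\rho$. This edge is in $E^{m+1}$, so its source $u$ is not in $V_i$. Take for $v$ the second state of a winning run of $O^m$ from $u$. ∎

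This completes the induction and proves Theorem 3.1(1).

### 3.2 Characterizing states of value 1

**Lemma 3.7.** *Let $\rho\in\mathrm{Win}_i\cup\mathrm{Inf}(K^n_i)$ be an $E^n$-run that is consistent with a strategy of $S^n_j(\rho_0)$ for each $j\ne i$. Then $\rho\in O^n$.*

*Proof.* Clearly $\rho\in O^0$. Suppose $\rho\in O^m$ with $m<n$. Then $\rho\in\mathrm{Win}_j\cup\mathrm{Inf}(K^{m+1}_j)$ holds for $j\ne i$ by Lemma 3.5, and for $j=i$ by hypothesis. So $\rho\in R^{m+1}=O^{m+1}$. ∎

*Proof of Theorem 3.1(2).* Write $U=U^n_i$. By Lemma 3.3(2), no edge of $E^n$ leaves $U$.

Let $\sigma$ be $n$-winning from $s$. By Lemma 3.3(1), it is a strategy in $(V,E^n)$, and every $E^n$-history consistent with it extends to a consistent winning run of $O^n$. So all states on such histories have $\mathrm{val}^m_i\ge0$ for $m<n$.

Let $\rho$ be a consistent $E^n$-run that is losing and avoids $U$. Then $\rho\notin R^n$. The winning extensions of its prefixes leave it at arbitrarily late positions. At such a position the state $u$ is outside $V_i$, so $u\in H^m_i$ for all $m<n$. Also $\mathrm{val}^m_i(u)=0$ for all $m<n$, since $u\notin U$. Thus $u\in K^n_i$, and $\rho\in\Omega^n_i$.

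Conversely, let $\tau$ force $\Omega^n_i$ from $s$ in $(V,E^n)$. Let $\sigma$ follow $\tau$ while the history is an $E^n$-history avoiding $U$. When this first fails, at a state $v$, let $\sigma$ continue as some $\sigma_v\in S^n_i(v)$. Call a history consistent with $\sigma$ *early* if this switch has not occurred.

*Every run of $O^n$ consistent with $\sigma$ is winning.* If it enters $U$ at $v$, this holds because $\sigma_v$ is $(n-1)$-sound. Otherwise it lies in $\Omega^n_i\cap R^n$ and avoids $U$.

*Every early history $h$ extends to such a run.* From $\mathrm{last}(h)$, play $\sigma|h$ against strategies in $S^n_j(\mathrm{last}(h))$, $j\ne i$. By Lemma 3.3(1) all moves are in $E^n$. If the play enters $U$ at $v$, continue instead with an outcome of $\sigma_v$ in $O^n$. Otherwise the resulting run $\rho$ avoids $U$ and satisfies $h\rho\in\Omega^n_i$. Then $\rho\in\mathrm{Win}_i\cup\mathrm{Inf}(K^n_i)$, and Lemma 3.7 gives $\rho\in O^n$, hence $h\rho\in O^n$.

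Now fix $m<n$. At early histories, (a) is vacuous and (b) follows from these two facts. At other histories soundness is inherited from some $\sigma_v$. So $\sigma\in S^n_i(s)$, and it is $n$-winning. ∎

Since $\Omega^n_i$ and $R^n\cap\mathrm{Win}_i$ are prefix-independent on $E^n$-runs, values obey the usual local rules.

**Corollary 3.8.** *We have $\mathrm{val}^n_i(u)\ge0$ exactly when some $E^n$-successor of $u$ has value at least $0$. We have $\mathrm{val}^n_i(u)=1$ exactly when some $E^n$-successor (if $u\in V_i$), or every $E^n$-successor (if $u\notin V_i$), has value $1$.*

### 3.3 Bounding the number of rounds

*Proof of Theorem 3.1(3).* By parts (1) and (2), the triple $(E^n,(K^n_i)_i,(\mathrm{val}^{n-1}_i)_i)$ determines the values of round $n$, and so the next triple. Its entries change at most $n^*$ times in total. Hence it is constant from round $n^*$ on, and $m$-soundness is the same property for all $m\ge n^*$. Thus $S^*_i(s)=S^{n^*+1}_i(s)$ and $O^*=R^{n^*+1}=R^{n^*}$. ∎

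## 4 Objectives of fixed type: algorithms

Fix $\Gamma$. The upper bounds come from the following statement.

**Proposition 4.1.** *Given a $\Gamma$-game, the sets $E^n$ and $K^n_i$ for $n\le n^*$ can be computed in polynomial time*

- *without an oracle, if $\Gamma$ is convex and union-closed;*
- *with an NP oracle, if $\Gamma$ is convex or $\Gamma$ is union-closed;*
- *with a $\Sigma_2^p$ oracle, if $\Gamma$ is locally union-closed.*

We use these standard facts about zero-sum games between Eve and Adam.

- Muller games are determined with finite memory. A Muller condition on a constant number of colours has a deterministic parity automaton of constant size, so such games are in P [12].
- Deciding whether a player can force a Rabin condition is in NP [6].
- Games whose condition is a Boolean formula over sets $\mathrm{Inf}(B)$ are in PSPACE [9].
- The existence of a run satisfying such a formula is in NP, by guessing $\inf(\rho)$. For a Streett condition, such a run can be found or ruled out in polynomial time [13].

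A *dominion* [14] for Adam's objective $\Theta$ is a nonempty set $D$ such that, from each of its states, Adam can force a run that stays in $D$ and lies in $\Theta$. His winning region is a dominion unless it is empty. It can be computed by repeatedly finding a dominion and deleting his attractor to it, until no dominion remains.

We also use the following observation.

> $(\ast)$ If Adam wins from some state, he has a dominion of the form $\inf(\rho)$ with $\rho\in\Theta$.

To see this, take the product of the arena with a finite-memory winning strategy, and project a reachable bottom strongly connected component. Eve cannot leave this component, and she can visit all of it infinitely often.

### 4.1 Conjunctions of objectives

**Lemma 4.2.**

1. *An objective given by a union-closed family is a Streett condition.*
2. *If $F$ is convex and $\gamma(D)\in F$, then on runs inside $D$ the objective is an intersection of conditions $\mathrm{Inf}(B)$.*
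3. *If $F$ is locally union-closed and $\gamma(D)\in F$, then on runs inside $D$ the objective is a Streett condition.*
4. *If $F$ is convex and union-closed, the objective has the form $\mathrm{Fin}(B_0)\cap\bigcap_l\mathrm{Inf}(B_l)$.*

*The number of conjuncts is bounded in terms of the number of colours.*

*Proof.* (1) For each non-member $Y$ we give a clause that all members satisfy and $Y$ violates. If $Y$ contains no member, take "some colour outside $Y$ is present". Otherwise the union of the members contained in $Y$ is a member, so it misses some $a\in Y$. Take "if $a$ is present, so is some colour outside $Y$".

(2) Put $Z=\gamma(D)$. The members contained in $Z$ are upward closed within $Z$. So $X\subseteq Z$ is a member exactly when it meets $Z\setminus Y$ for every non-member $Y\subseteq Z$.

(3) The members contained in $\gamma(D)$ form a union-closed family. Apply (1).

(4) Argue as in (2) with $Z$ the largest member, and forbid the colours outside $Z$. ∎

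**Lemma 4.3.** *Let Adam's objective be*
$$\Theta=\Psi\cap\Big(\mathrm{Fin}(K)\cup\bigcap_{j\in J}\mathrm{Win}_j\Big),$$
*where $\Psi$ is a Muller condition on a constant number of colours and each $\mathrm{Win}_j$ has its type in $\Gamma$. A dominion can be found or ruled out within the bounds of Proposition 4.1.*

*Proof.* *Case 1: $\bigcap_j\mathrm{Win}_j$ has the form $\mathrm{Fin}(B_0)\cap\bigcap_l\mathrm{Inf}(B_l)$.* This covers sets $\Gamma$ that are convex and union-closed. A counter that waits for each $B_l$ in turn reduces $\bigcap_l\mathrm{Inf}(B_l)$ to one Büchi condition. The product game has a constant number of colours, so it is solved in polynomial time.

*Case 2: $\bigcap_j\mathrm{Win}_j$ is a Streett condition.* This covers union-closed $\Gamma$. Eve's objective has the form
$$\neg\Psi\ \cup\ \bigcup_l\big(\mathrm{Inf}(K)\cap\mathrm{Inf}(B_l)\cap\mathrm{Fin}(B'_l)\big).$$
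Give Eve a register that is either empty or holds an index. When the play arrives at a state $s$, she may overwrite the register with any $l$ such that $s\in B_l$. Then, if $s\in K$ and the register is nonempty, its content is *emitted* and erased. Replace $\mathrm{Inf}(K)\cap\mathrm{Inf}(B_l)$ by "$l$ is emitted infinitely often".

The new condition implies the old one. Eve can also make the converse hold, for all $l$ at once. She keeps the indices in a queue and moves each emitted index to the back. Among the indices whose sets were visited since the last emission, she holds the one nearest the front. Suppose that $K$ and $B_l$ are visited infinitely often but $l$ is eventually never emitted. Then each late visit to $B_l$ is followed by the emission of an index ahead of $l$, which moves behind $l$ for good. This cannot happen infinitely often.

So the register does not change the winner. A product with a parity automaton for $\neg\Psi$ gives a Rabin game of polynomial size. Whether Eve wins is therefore in NP, and an NP oracle yields Adam's winning region.

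*Case 3: $\Gamma$ is convex, or locally union-closed.* By $(\ast)$, it suffices to search for a nonempty set $D$ such that

- $D$ induces a subarena that Eve cannot leave;
- $D\cap K=\emptyset$, or for each $j\in J$ the colour set $\gamma_j(D)$ belongs to the type of $j$;
- Adam wins from every state of this subarena.

Any such set is a dominion. The first two conditions are checked in polynomial time. If they hold and $D\cap K=\emptyset$, the objective inside $D$ is just $\Psi$. Otherwise Lemma 4.2 puts the game inside $D$ in Case 1 when $\Gamma$ is convex, and in Case 2 when $\Gamma$ is locally union-closed. The third condition is then in P or in coNP respectively. Prefix search finds $D$ with an NP or a $\Sigma_2^p$ oracle respectively. ∎

### 4.2 Eliminating the help states

*Proof of Proposition 4.1.* Given the data of round $n$, we must compute $\mathrm{val}^n_i$. Whether $\mathrm{val}^n_i(s)\ge0$ is an emptiness test for $R^n\cap\mathrm{Win}_i$, so it is in NP. If $\Gamma$ is union-closed, it is in P, because the union of a Streett condition with $\mathrm{Inf}(K)$ is again a Streett condition.

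For value $1$, let Eve be player $i$ in $(V,E^n)$, and drop the superscript $n$ from $U_i$ and $K_j$. By Theorem 3.1, Adam's objective is
$$\Theta=\mathrm{Fin}(U_i)\cap\neg\mathrm{Win}_i\cap\Big(\mathrm{Fin}(K_i)\cup\bigcap_{j\ne i}\big(\mathrm{Win}_j\cup\mathrm{Inf}(K_j)\big)\Big).$$
It suffices to find a dominion in a given subarena $A$, if there is one.

By $(\ast)$, we can search separately in each strongly connected component $Q$ of $(V,E^n)$. Restrict $A$ to the states from which Adam can keep the play in $A\cap Q$. Eve cannot leave this set, and it contains every dominion inside $Q$. So assume $A\subseteq Q$.

All functions $\mathrm{val}^m_j$ with $m<n$ are constant on $Q$. If $Q\subseteq U_i$ there is no dominion, so assume $Q\cap U_i=\emptyset$. Define
$$J=\{j\ne i:\mathrm{val}^{n-1}_j=1\text{ on }Q\},\qquad B=\{u\in A\cap V_i: u\text{ has two successors in }A\}.$$
We claim that
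$$K_j\cap Q=\emptyset\ \text{ for } j\in J,\qquad B\subseteq K_j\ \text{ for } j\notin J\cup\{i\}.\tag{1}$$
The first part is immediate. For the second, let $u\in B$ and $m<n$. The constant value of $\mathrm{val}^m_j$ on $Q$ is $-1$ or $0$. If it is $0$, the two successors of $u$ show that $u\in H^m_j$. In both cases $u\in M^m_j$.

First look for a run $\rho\in\Theta$ inside $A\setminus B$. An NP oracle suffices. If $\Gamma$ is union-closed, no oracle is needed: splitting on the exact set of colours that $i$ sees infinitely often, and on $\mathrm{Fin}(K_i)$, writes $\Theta$ as a union of constantly many Streett conditions. If $\rho$ exists, then $\inf(\rho)$ is a dominion, since Eve has no choice in it.

Otherwise every run of $\Theta$ in $A$ visits $B$ infinitely often. By (1), on runs in $A$,
$$\Theta=\big(\mathrm{Inf}(B)\cap\neg\mathrm{Win}_i\big)\cap\Big(\mathrm{Fin}(K_i)\cup\bigcap_{j\in J}\mathrm{Win}_j\Big).$$
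Lemma 4.3 now applies. ∎

### 4.3 Solving the decision problems

*Proof of the upper bounds in Theorems 1.1 and 1.2.* On lines 1 to 4, Proposition 4.1 computes the description of $O^*=R^{n^*}$. On line 5 this takes polynomial space, since each $\Omega^n_i$ is a Boolean formula of polynomial size.

The winning coalition problem asks for a run from $s_0$ in
$$R^{n^*}\cap\bigcap_{i\in W}\mathrm{Win}_i\cap\bigcap_{i\in L}\neg\mathrm{Win}_i.$$
This test is in NP. On line 1 the condition is a Streett condition by Lemma 4.2(1), so the test is in P.

For model checking, intersect $R^{n^*}$ with a fixed Büchi automaton for $\neg\varphi$. Nonemptiness is in NP, and in P when $\Gamma$ is union-closed.

With a fixed number of players, $\Omega^n_i$ and all the emptiness tests involve a constant number of colours. The whole computation is then polynomial. ∎

## 5 Objectives of fixed type: hardness

**Proposition 5.1.** *For $\Gamma$-games, the winning coalition problem with $W=\emptyset$ and $|L|=1$, and model checking of "never bad", are*

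1. *$\Delta_2^p$-hard if $\Gamma$ is not convex or not union-closed;*
2. *$\Delta_3^p$-hard if $\Gamma$ is neither convex nor union-closed;*
3. *PSPACE-hard if $\Gamma$ is not locally union-closed.*

One construction proves all three parts. Its input is a sequence $\Phi_1,\dots,\Phi_T$ of prenex quantified Boolean formulas, where the free variables of $\Phi_t$ are among $b_1,\dots,b_{t-1}$. Bound variables are all distinct, and matrices are built from literals with $\wedge$ and $\vee$. Let $\beta_t$ be the truth value of $\Phi_t$ at $(\beta_1,\dots,\beta_{t-1})$. Deciding $\beta_T$ is

- $\Delta_2^p$-hard if all quantifiers are existential, and also if all are universal;
- $\Delta_3^p$-hard if all prefixes have the form $\exists^*\forall^*$;
- PSPACE-hard in general, already for $T=1$.

The last item is the hardness of quantified Boolean formulas. For the others, take a polynomial-time machine making $T-1$ queries to a $\Sigma_k^p$ oracle, with $k\in\{1,2\}$. The statement "after answers $b_1,\dots,b_{t-1}$, the next query is in the oracle" is a $\Sigma^p_k$ predicate. The Cook–Levin translation turns it into $\Phi_t$, with auxiliary variables in the innermost block. The last formula expresses acceptance. Replacing each $\Phi_t(b)$ by $\neg\Phi_t(\neg b)$ negates every $\beta_t$ and gives the universal case, as these classes are closed under complement.

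### 5.1 The construction

The players are a neutral player $\mathsf{Neu}$, an observer $\mathsf{Obs}$, players $\mathsf{Eve}_1,\dots,\mathsf{Eve}_T$, clock players $\mathsf{Clk}_1,\dots,\mathsf{Clk}_{3T}$, and *guards*. Each $\Phi_t$ has one guard per existential variable and one per literal over a universal variable. States belong to $\mathsf{Neu}$ unless stated otherwise.

**Sinks.** There are absorbing states $\top$, $\bot$, and $\bot_j$ for $j\in\{\mathsf{Obs},\mathsf{Eve}_1,\dots,\mathsf{Eve}_T\}$.

**Clock.** A state $d$ has successors $\top$ and $\bot$. Put $k_0=\top$. For $1\le r\le3T$, the state $k_r$ belongs to $\mathsf{Clk}_r$ and has successors $k_{r-1}$ and $d$.

**Loops.** The loop $\Lambda_t$ consists of the following parts in series, the last leading back to the first. An *exit* is an additional edge that leaves the loop.

1. A state $p_t$, with exits to $\top$ and $\bot_{\mathsf{Obs}}$.
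2. For each guard of $\Phi_t$, a state of that guard with an exit to $\top$.
3. For each bound variable $z$, in quantifier order, a choice between states $\mathrm{set}(z)$ and $\mathrm{set}(\neg z)$, which have the same unique successor. The choice belongs to $\mathsf{Eve}_t$ if $z$ is universal.
4. For each universal variable $y$, a choice between visiting and bypassing a state $\mathrm{flag}(y)$.
5. The matrix of $\Phi_t$, with conjuncts in series and disjuncts as parallel choices.

In the matrix, each occurrence of a bound literal $\ell$ is one state. These states form the set $\mathrm{use}(\ell)$.

Each occurrence of a free literal is a *gate*: a state $u$ followed by a state $u'$. For $b_{t'}$, the state $u$ belongs to $j=\mathsf{Eve}_{t'}$ and has an exit to $p_{t'}$. For $\neg b_{t'}$, it belongs to $j=\mathsf{Obs}$ and has an exit to the state $q_{t'}$ defined next. In both cases $u'$ has exits to $\top$ and $\bot_j$.

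**Races.** The state $q_t$ belongs to $\mathsf{Eve}_t$ and has successors $p_t$ and $k_{3t}$. The initial state is $q_T$.

**Objectives.** The guard of a literal $\ell$ over a universal variable $y$ has the constraint
$$\mathrm{Inf}\big(\mathrm{use}(\ell)\cup\{\mathrm{flag}(y)\}\big)\ \Rightarrow\ \mathrm{Inf}\big(\{\mathrm{set}(\ell)\}\big).\tag{2}$$
Put $\mathrm{all}(\ell)=\mathrm{use}(\ell)\cup\{\mathrm{set}(\ell)\}$. The guard of an existential variable $x$ has the constraint
$$\mathrm{Inf}(\mathrm{all}(x))\wedge\mathrm{Inf}(\mathrm{all}(\neg x))\ \Rightarrow\ \mathrm{Inf}\big(\{\mathrm{flag}(y): y\text{ universal, quantified before }x\}\big).\tag{3}$$

Every run ends in a sink or stays eventually in one loop. It is won by all players except those listed below.

| The run ends in | Losers |
|---|---|
| $\top$ | nobody |
| $\bot$ | all $\mathsf{Eve}_t$ and all $\mathsf{Clk}_r$ |
| $\bot_j$ | $j$ |
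| $\Lambda_t$ | $\mathsf{Eve}_t$, and the guards of $\Phi_t$ whose constraint fails |

**Lemma 5.2.** *The objectives of players other than guards can be given any type. Those of universal guards can be given any type that is not convex. Those of existential guards can be given any type that is not locally union-closed. If no universal variable precedes $x$, any type that is not union-closed suffices for the guard of $x$.*

*Proof.* For a player other than a guard, colour each sink and each loop uniformly with a member or a non-member of the type. For a guard, colour all states outside his loop with a member.

For (2), take $X\subseteq Y\subseteq Z$ with $X,Z\in F$ and $Y\notin F$. Colour $\mathrm{set}(\ell)$ with $Z$, the states of the premise with $Y$, and the rest of the loop with $X$.

For (3), take $X,Y\in F$ with $X\cup Y\notin F$. Colour $\mathrm{all}(x)$ with $X$ and $\mathrm{all}(\neg x)$ with $Y$. Colour the flags in the conclusion, if there are any, with a member $Z\supseteq X\cup Y$. Colour the rest of the loop with $\emptyset$. A run in the loop visits $\mathrm{set}(x)$ or $\mathrm{set}(\neg x)$ infinitely often. Its colour set is therefore $X\cup Y$ when (3) fails, and $X$, $Y$ or $Z$ otherwise. ∎

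### 5.2 One loop evaluates one formula

A *pass* is a traversal of $\Lambda_t$ from $p_t$ back to $p_t$. It is *honest* if every gate it crosses carries a literal that is true at $(\beta_1,\dots,\beta_{t-1})$. In the next lemma, exits are ignored and Adam makes all moves other than those of $\mathsf{Eve}_t$.

**Lemma 5.3.** *From $p_t$:*

1. *if $\beta_t$ is true, Adam can force a run of honest passes that satisfies all constraints of $\Lambda_t$;*
2. *if $\beta_t$ is false, $\mathsf{Eve}_t$ has a strategy under which every run of honest passes violates some constraint of $\Lambda_t$.*

*Proof.* (1) In each pass Adam sets the existential variables by fixed Skolem functions of the earlier universal ones. He visits $\mathrm{flag}(y)$ exactly when $y$ differs from its value in the previous pass. He crosses the matrix through true literals.

A pass that visits $\mathrm{use}(\ell)$ also visits $\mathrm{set}(\ell)$. If $\mathrm{flag}(y)$ is visited infinitely often, then $y$ takes both values infinitely often. So (2) holds. If the premise of (3) holds, then $x$ changes infinitely often. So does some earlier universal variable, which gives the conclusion.

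(2) In each pass $\mathsf{Eve}_t$ follows a fixed strategy refuting $\Phi_t$, in which each universal value is a function of the earlier values. So every assignment produced falsifies the matrix. Suppose that a run of honest passes satisfies all constraints.

We show, in quantifier order, that each variable is eventually constant. For a universal variable this follows from her strategy. Consider an existential variable $x$. Each earlier universal $y$ is eventually constant, so (2) for its eventually false literal shows that $\mathrm{flag}(y)$ is visited finitely often. By (3), only one of $\mathrm{all}(x)$ and $\mathrm{all}(\neg x)$ is visited infinitely often.

By this last fact and (2), $\mathrm{use}(\ell)$ is visited infinitely often only if $\ell$ is true in the limit assignment. A late pass therefore crosses the matrix through true literals. So the limit assignment satisfies the matrix, a contradiction. ∎

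### 5.3 Strategy elimination

The neutral player has value $1$ everywhere from round $0$. So does each guard, by taking his exit. Hence their edges are never removed, and $K^n_g=\emptyset$ for every guard $g$ and every $n\ge1$. By Corollary 3.8, $\mathrm{set}(z)$ and $\mathrm{set}(\neg z)$ always have equal values. So the choices of $\mathsf{Eve}_t$ in $\Lambda_t$ are never removed either.

Let $\theta_j(v)$ be the least $n$ with $\mathrm{val}^n_j(v)=1$, or $\infty$ if there is none.

**Lemma 5.4.** *Let $u\in V_j$ have exactly two successors $v,v'$, whose values for $j$ are never $-1$. If $\theta_j(v)=\theta_j(v')$, neither edge is ever removed. If $\theta_j(v)<\theta_j(v')$, then $(u,v)$ is never removed, and $(u,v')\in E^n$ exactly when $n\le\theta_j(v)$.*

*Proof.* By Corollary 3.8, $E^{n+1}$ keeps those edges of $E^n$ from $u$ whose targets have the largest value. ∎

In each application below, every successor concerned keeps a path to $\top$, so its value is never $-1$.

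**Lemma 5.5.** *For $r\ge1$, the edge $(k_r,k_{r-1})$ is never removed, and $(k_r,d)\in E^n$ exactly when $n<r$. For $r\ge 0$, we have $\theta_j(k_r)=r$ whenever $j$ is some $\mathsf{Eve}_t$, or $\mathsf{Clk}_{r'}$ with $r'>r$.*

*Proof.* The state $d$ always has value $0$ for the players who lose at $\bot$. The case $r=0$ is clear. For $r\ge1$, induction gives $\theta_{\mathsf{Clk}_r}(k_{r-1})=r-1$, and Lemma 5.4 gives the claims on edges. Corollary 3.8 then gives $\theta_j(k_r)=r$. ∎

**Lemma 5.6.** *For each $t$:*

1. *If $\beta_t$ is false, then $\theta_{\mathsf{Eve}_t}(p_t)\le3t-1$. The edge $(q_t,p_t)$ is never removed, and $\theta_{\mathsf{Obs}}(q_t)=\infty$.*
2. *If $\beta_t$ is true, then $\theta_{\mathsf{Eve}_t}(p_t)=\infty$. The edge $(q_t,p_t)$ is not in $E^{3t+1}$, and $\theta_{\mathsf{Obs}}(q_t)=3t+1$.*

*Proof.* In both parts the second sentence follows from the first. Indeed, Lemma 5.4 applies at $q_t$ with $\theta_{\mathsf{Eve}_t}(k_{3t})=3t$, and the observer always has value $0$ at $p_t$ and value $1$ at $k_{3t}$. We prove the first sentences by induction on $t$.

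Consider a gate $(u,u')$ of $\Lambda_t$ for a variable $b_{t'}$, where $t'<t$ and $u\in V_j$. The two exits of $u'$ keep its value for $j$ at $0$. By induction, the target of the exit of $u$ has $\theta_j=\infty$ if the literal is true, and $\theta_j\le3t'+1\le 3t-2$ if it is false. Lemma 5.4 gives:

> The edge $(u,u')$ is never removed if its literal is true. It is absent from $E^{3t-1}$ if its literal is false.

Write $i=\mathsf{Eve}_t$.

*Suppose that $\beta_t$ is false.* Let $n=3t-1$. We may assume $p_t\notin U^n_i$. Player $i$ wins at both exits of $p_t$, so $\mathrm{val}^m_i(p_t)=0$ and $p_t\in H^m_i$ for all $m<n$. Thus $p_t\in K^n_i$.

Let $i$ play the strategy of Lemma 5.3(2), and take a consistent $E^n$-run from $p_t$.

- If it stays in $\Lambda_t$, its passes are honest, so some guard loses. The run is then outside $R^n$. It visits $p_t$ infinitely often, so it is in $\Omega^n_i$.
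- If it leaves $\Lambda_t$, it cannot reach $\bot$. The only reachable clock states are the $k_r$ with $r\le3(t-1)$, and their edges to $d$ are gone. So it ends in $\top$, in $\bot_{\mathsf{Obs}}$, or in $\bot_{\mathsf{Eve}_{t'}}$ or $\Lambda_{t'}$ with $t'<t$. Player $i$ wins all these runs.

Theorem 3.1(2) gives $\mathrm{val}^n_i(p_t)=1$.

*Suppose that $\beta_t$ is true.* We show $\mathrm{val}^n_i(p_t)\ne1$ by induction on $n$. Adam's strategy from Lemma 5.3(1) uses only edges that are never removed. Each resulting run visits $p_t$ infinitely often. Since $p_t\notin U^n_i$ and no edge of $E^n$ leaves $U^n_i$, the run avoids $U^n_i$. It is lost by $i$ and won by everyone else. So if it is in $\mathrm{Inf}(K^n_i)$, it is also in $R^n$. Hence it is outside $\Omega^n_i$, and Theorem 3.1(2) concludes. ∎

*Proof of Proposition 5.1.* If $\beta_T$ is true, all runs of $O^*$ from $q_T$ enter the clock, and the observer wins. If $\beta_T$ is false, the edges of $q_T\,p_T\,\bot_{\mathsf{Obs}}^\omega$ are never removed. This run is then in $O^*$, because its suffix $\bot_{\mathsf{Obs}}^\omega$ is. Take $W=\emptyset$ and $L=\{\mathsf{Obs}\}$, or label only $\bot_{\mathsf{Obs}}$ as bad. Either question decides $\beta_T$, and the game has polynomial size.

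It remains to obtain a $\Gamma$-game through Lemma 5.2.

For part 1, use universal formulas if some type is not convex, and existential formulas if some type is not union-closed.

For part 2, use prefixes $\exists^*\forall^*$, in which no universal variable precedes an existential one.

For part 3, take $X,Y,Z\in F$ with $X\cup Y\subseteq Z$ and $X\cup Y\notin F$. The chain $X\subseteq X\cup Y\subseteq Z$ shows that $F$ is not convex. So $F$ serves for both kinds of guards, with arbitrary prefixes. ∎

### 5.4 The first two lines

**Proposition 5.7.** *Both problems are P-hard for every $\Gamma$. The winning coalition problem is NP-hard if $\Gamma$ is not co-union-closed.*

*Proof.* View a monotone circuit as an acyclic game from its output, with sinks *true* and *false*. Player 1 owns the disjunctions and wins only at *true*. Player 2 owns the conjunctions and wins only at *false*. Any type expresses these objectives. One player has a winning strategy, so he wins all runs of $O^1$ from the output. Thus $W=\{1\}$ with $L=\emptyset$, or the formula "never *false*", tests the value of the circuit.

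Now take $X,Y\notin F$ with $X\cup Y\in F$. Build $\Lambda_1$ for a closed existential formula and delete all exits. Only $\mathsf{Neu}$ has choices, and he always wins, so no strategy is eliminated. For the guard of $x$, colour $\mathrm{all}(x)$ with $X$, $\mathrm{all}(\neg x)$ with $Y$, and everything else with $\emptyset$. He loses exactly when only one of these two sets is visited infinitely often. A run lost by all guards therefore exists exactly when the matrix is satisfiable. ∎

*Proof of Theorems 1.1 and 1.2.* The upper bounds are in Section 4.3. If $\Gamma$ is on line 2, it is not co-union-closed. On line 3, it fails to be convex or fails to be union-closed. On line 4 it fails both, and on line 5 it is not locally union-closed. Propositions 5.1 and 5.7 give the matching lower bounds. ∎

## 6 Example: fairness assumptions

Components are often specified by liveness guarantees under fairness assumptions:
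$$(a_1\wedge\dots\wedge a_k)\to(g_1\wedge\dots\wedge g_l),\qquad l\ge1 .$$
For fixed $k$ and $l$, the two problems are complete for the following classes.

| Specification | Winning coalition | Model checking "never bad" |
|---|---|---|
| $k=0$, $l=1$ | P | P |
| $k=0$, $l\ge2$ | NP | P |
| $k=1$ | $\Delta_2^p$ | $\Delta_2^p$ |
| $k\ge2$ | PSPACE | PSPACE |

For $k=1$ the type is union-closed but not convex. For $k\ge2$, the members $\{a_1\}$ and $\{a_2,\dots,a_k\}$ and the full set of colours show that it is not locally union-closed.

In the metro system of [2], the trains have $k=0$, $l=2$, and the environment has $k=0$, $l=1$. Absence of collisions under admissibility can thus be checked in time polynomial in the game graph, for any number of trains.

Nash equilibria do not climb above NP in this way. Their outcomes are the runs won by every player who, somewhere along the run, owns a state from which he can force a win (see [15, Theorem 1]). For fixed $\Gamma$ these states are computable in polynomial time. The Nash version of the winning coalition problem is then in NP, by guessing a path to $\inf(\rho)$ together with that set.

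## 7 Conclusion

For Muller objectives of fixed type and an unbounded number of players, the winning coalition problem is complete for one of five classes. The PSPACE bound of [2] drops to the polynomial hierarchy for locally union-closed types, and is tight for all others. Büchi objectives need no parity games.

The classification concerns conditions on the colours seen infinitely often. It leaves open the corresponding question for an arbitrary fixed $\omega$-regular language, where each player's objective carries its own automaton memory.
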